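# Change-point analysis under volatility clustering: valid transform tests and the exact local power envelope

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study tests for a change in the innovation distribution of a positive time series, such as absolute returns, whose volatility follows no specified model. The log-volatility is predictable and $H$-Hölder in every $L^p$ on the time scale $n^\kappa$, for given $0<H\le 1/2$ and $0<\kappa\le1$. The log-innovations are nondegenerate and have bounded moments. For a regular log-innovation density $f$, we prove that volatility clustering hides exactly $m=\lfloor (2H+1)/(2\kappa H)\rfloor$ directions of change, spanned by $f'/f,\dots,f^{(m)}/f$. Once $m$ empirical derivatives are removed from the Laplace or damped Hankel transform of the residuals, the permutation test has asymptotically exact level over the whole class. It has nontrivial power against changes of size $n^{-1/2}$ in every direction outside this span. We determine the largest local power that any valid test can guarantee. For $2\le j\le m$, we show that the detection boundary for a change in the $j$th cumulant of the log-innovations is $n^{-j\kappa H/(2H+1)}$. The lower bounds use a volatility recursion under which the observations are exactly independent.

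---

Integral transforms give simple omnibus tests for a change in distribution. Hušková and Meintanis [9] used the characteristic function, and Lukić and Milošević [11] the Laplace and Hankel transforms. The tests in [11] find many change-points in S&P 500 absolute returns. Their theory assumes independence, however, and the authors caution that it does not allow for volatility clustering. They leave dependent observations open.

The difficulty goes beyond calibration, because persistent volatility and structural breaks imitate each other [12]. The underlying question is which changes in the distribution of returns can be told apart from volatility clustering, and with what power.

Earlier tests for a change in the innovation distribution specify the dynamics. Examples are ARCH models [8], linear autoregressions [6], smooth regressions [13], and autoregressions whose volatility is a smooth function of the last observation [14]. Todorov and Tauchen [16] study locally rescaled returns under semimartingale volatility. For general Hölder volatility, Bibinger, Jirak and Vetter [1] obtain the detection boundary for a jump in its level, but do not treat changes in the shape of the innovations. The usual first-order analysis of residuals needs volatility estimates with error $o(n^{-1/4})$. At the roughness $H\approx0.1$ reported in [5], local averaging has error about $n^{-1/12}$.

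In this paper, we answer the question for predictable Hölder volatility. No stationarity or mixing is assumed, and the volatility may react to past returns. We construct a permutation test that is asymptotically valid over this class. For a regular density $f$, it loses exactly $m$ directions of $n^{-1/2}$-alternatives, and every valid test loses the same directions. More precisely, consider a change in direction $h$ at sample fraction $\tau$. The supremum of the limiting powers that valid level-$\alpha$ tests can guarantee against it is

$$
\Psi\big(\sqrt{\tau(1-\tau)}\,\|h^\perp\|_f-z_\alpha\big).\tag{1}
$$

Here $\Psi$ is the standard normal distribution function, $z_\alpha=\Psi^{-1}(1-\alpha)$, and $h^\perp$ is the part of $h$ orthogonal in $L^2(f)$ to $f'/f,\dots,f^{(m)}/f$. To our knowledge, neither a valid root-$n$ test nor such a bound was available for this problem.

Three ideas come from elsewhere. Projecting out higher derivatives of a known likelihood is due to Waterman and Lindsay [18]; see also [4]. Jin, Mackey and Syrgkanis [10] show, for independent data, that residual cumulants are insensitive to high order to regression errors. Theorem 4(a) adapts their argument, and the recursion in Lemma 2 is related to theirs. Our least favorable volatility is the posterior matching scheme of Shayevitz and Feder [15], which is known in information theory to produce independent outputs. We show that it can be run slowly enough to be a Hölder volatility, and steered to imitate a change-point.

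Section 1 defines the statistics and gives their null behavior. Section 2 contains the results on power, and Section 3 gives examples. A table is in Appendix A, and the proofs are in Appendix B.

## 1 Test statistics

Fix $H\in(0,1/2]$ and $\kappa\in(0,1]$, and put

$$
\beta=\frac{\kappa H}{2H+1},\qquad \delta=n^{-\beta},\qquad b=\lceil\delta^{-2}\rceil,\qquad m=\Big\lfloor\frac1{2\beta}\Big\rfloor\ge2 .
$$

For each $n$ we observe positive variables $X_i=\sigma_iW_i$, $1-b\le i\le n$. The first $b\le\sqrt n+1$ of them form a presample. Write $Y_i=\log X_i$, $\theta_i=\log\sigma_i$ and $\varepsilon_i=\log W_i$. A sequence of such models is *admissible* if the following conditions hold for every $p\ge1$, with constants $C_p$ that do not depend on $n$.

* **(A1)** For some filtration $(\mathcal F_i)$, $\theta_i$ is $\mathcal F_{i-1}$-measurable, while $\varepsilon_i$ is $\mathcal F_i$-measurable and independent of $\mathcal F_{i-1}$. The law of $\varepsilon_i$ is $P_n$ for $i\le k_n$ and $Q_n$ for $i>k_n$, where $k_n/n\to\tau\in(0,1)$.
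* **(A2)** $\|\theta_i-\theta_l\|_p\le C_p(|i-l|/n^\kappa)^H$ for all $i,l$.
* **(A3)** $\|\varepsilon_i\|_p\le C_p$, and $\operatorname{Var}\varepsilon_i$ is bounded away from zero.

Condition (A3) concerns $\log W_i$, so $W_i$ may have infinite mean. By moving a constant factor into $\sigma_i$, we may always take $P_n$ to have mean zero.

We test $H_0:P_n=Q_n$. The two laws, $k_n$ and the volatility are unknown. Fix $\alpha\in(0,1)$. A sequence of tests is *valid* if its rejection probability has upper limit at most $\alpha$ along every admissible null sequence. This amounts to uniform asymptotic level over each class on which the constants in (A2) and (A3) are fixed.

Let $\mathbb H=L^2((0,\infty),e^{-at}dt)$, where $a>0$. Define $\Phi:\mathbb R\to\mathbb H$ by either

$$
\Phi(y)(t)=e^{-tx}\qquad\text{or}\qquad \Phi(y)(t)=J_0(2\sqrt{tx})\,e^{-x},\qquad x=e^y .
$$

These give the Laplace transform and a damped Hankel transform. The damping keeps the derivatives $\Phi^{(j)}$ with respect to $y$ bounded.

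We rescale each observation by the geometric mean of the preceding $b$ observations, and set

$$
R_i=Y_i-\frac1b\sum_{l=1}^bY_{i-l},\qquad \hat g_j=\frac1n\sum_{i=1}^n\Phi^{(j)}(R_i).
$$

Let $\hat\Pi$ be the orthogonal projection of $\mathbb H$ onto $\{\hat g_1,\dots,\hat g_m\}^\perp$. For $\gamma\in(0,1]$, the statistic is

$$
\mathcal T_{n}=\max_{1\le k<n}\Big(\frac{k(n-k)}{n^2}\Big)^{\gamma}\frac{k(n-k)}n\,
\Big\|\hat\Pi\Big(\frac1k\sum_{i=1}^k\Phi(R_i)-\frac1{n-k}\sum_{i=k+1}^n\Phi(R_i)\Big)\Big\|^2. \tag{2}
$$

Write $\mathcal T_n^0$ for the same expression without $\hat\Pi$. In the Laplace case, $\mathcal T_n^0$ is the statistic of [11] applied to $x_i=e^{R_i}$. In that case $\hat g_1,\dots,\hat g_m$ span the same space as the functions $\sum_i(tx_i)^je^{-tx_i}$, $1\le j\le m$. Hence (2) can be computed in closed form from

$$
\int_0^\infty(tx)^j(tx')^le^{-t(x+x'+a)}\,dt=\frac{(j+l)!\,x^j(x')^l}{(x+x'+a)^{j+l+1}} .
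$$

Let $\hat c_n$ be the $(1-\alpha)$-quantile of (2) over all permutations of $R_1,\dots,R_n$. The projection $\hat\Pi$ is the same for each permutation. The *projected permutation test* rejects when

$$
\mathcal T_n>\hat c_n\qquad\text{or}\qquad \mathcal T_n^0>n/\log n .
$$

The second clause only prevents a large change from being projected away.

For a law $P$, let $g_j=\int\Phi^{(j)}dP$, and let $\Pi$ be the projection onto $\{g_1,\dots,g_m\}^\perp$. Let $(\lambda_l)$ be the eigenvalues of the covariance operator of $\Pi\Phi(\varepsilon)$, where $\varepsilon\sim P$.

**Theorem 1.** *Along every admissible null sequence, the rejection probability of the projected permutation test tends to $\alpha$. If in addition $P_n$ converges weakly to $P$, then*

$$
\mathcal T_n\xrightarrow{d}\sup_{0<s<1}\,(s(1-s))^{\gamma-1}\sum_{l\ge1}\lambda_lB_l^2(s),
$$

*where the $B_l$ are independent Brownian bridges.*

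The limit does not involve the volatility, even though the residuals are not exchangeable.

**Remark 1.** The proof uses (A2) only at lags up to $b$, so understating $H$ or $\kappa$ does not affect the asymptotic level. The geometric mean may also be replaced by any predictable forecast $\hat\sigma_i$ with $\max_i\|\log(\hat\sigma_i/\sigma_i)\|_p=O(\delta)$ for all $p$.

**Remark 2.** If $\gamma=1$ and $\beta<1/4$, Theorem 1 also holds after a bounded number of arbitrary jumps is added to $\theta$. The jumps alter $O(b)=o(\sqrt n)$ residuals. They therefore alter each $\hat g_j$, and hence $\hat\Pi$, by $o_P(n^{-1/2})$, and $\mathcal T_n^{1/2}$ by $o_P(1)$.

## 2 Power study

A positive density $f\in C^m(\mathbb R)$ with mean zero and finite moments of all orders is called *regular* if, for every $p$, there is $u_0>0$ such that

$$
S(y)=\max_{1\le j\le m}\ \sup_{|u|,|u'|\le u_0}\frac{|f^{(j)}(y+u)|}{f(y+u')}\quad\text{belongs to } L^p(f). \tag{3}
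$$

Let $L_0^2(f)$ be the space of centered functions in $L^2(f)$, with norm $\|\cdot\|_f$. It contains the $m$-dimensional subspace

$$
\mathcal N_m=\operatorname{span}\{f'/f,\dots,f^{(m)}/f\}.
$$

Write $h=h^\parallel+h^\perp$, with $h^\parallel\in\mathcal N_m$ and $h^\perp\perp\mathcal N_m$.

By a *change of size $\eta=\eta_n\to0$ in direction $h$* we mean that $P_n$ has density $f$ and $Q_n$ has density $(1+\eta h_n)f$, where $h_n\in C^1(\mathbb R)$,

$$
h_n\to h\ \text{ in }L_0^2(f),\qquad \eta\,(\|h_n\|_\infty+\|h_n'\|_\infty)\le 1/2 . \tag{4}
$$

Every $h\in L_0^2(f)$ is the direction of such a change.

**Theorem 2.** *The following statements hold along admissible sequences. In (a) and (c), $f$ is regular.*

*(a) Against a change of size $n^{-1/2}$ in direction $h$, the power of the projected permutation test has a limit that does not depend on the volatility. The limit exceeds $\alpha$ if $h\notin\mathcal N_m$, and equals $\alpha$ otherwise.*

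*(b) If $P_n=P$ and $Q_n=Q$ are fixed and $Q$ is not a translate of $P$, the power tends to one.*

*(c) Let $\gamma=1$, and consider a change of size $\eta=n^{-c}$, $0<c<1/2$, in a direction $h\notin\mathcal N_m$. Then any maximizer $\hat k$ in (2) satisfies $\hat k-k_n=O_P(\eta^{-2})$.*

The case excluded in (b) is a pure jump in volatility, the subject of [1]. The rate in (c) is the usual rate for independent data.

The next theorem is the main result. It shows that the loss in (a) cannot be avoided, and it quantifies the loss in every other direction.

**Theorem 3.** *Let $f$ be regular, and fix a change of size $n^{-1/2}$ in direction $h$, with $k_n/n\to\tau$. Let $\pi^*$ be the number in (1).*

*(a) There is an admissible volatility under which the power of every valid test has upper limit at most $\pi^*$. Under this volatility the observations are independent, and identically distributed on each side of $k_n$.*

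*(b) For every $\pi<\pi^*$ there is a valid test, depending on $f$, $h$ and $\tau$, whose limiting power exceeds $\pi$ under every admissible volatility.*

In particular, $\pi^*=\alpha$ exactly when $h\in\mathcal N_m$. Thus the projected permutation test, which knows none of $f,h,\tau$, has nontrivial local power in every direction in which any valid test can guarantee it.

Larger changes in the hidden features can still be detected. Let $\operatorname{cum}_j$ denote the $j$th cumulant.

**Theorem 4.** *Let $2\le j\le m$.*

*(a) For every $M_n\to\infty$ there is a valid test whose power tends to one along every admissible sequence with $|\operatorname{cum}_j(P_n)-\operatorname{cum}_j(Q_n)|\ge M_nn^{-j\beta}$.*

*(b) For every $M>0$ there is an admissible sequence with constant volatility for which the first $j-1$ cumulants do not change and $|\operatorname{cum}_j(P_n)-\operatorname{cum}_j(Q_n)|=Mn^{-j\beta}$. It can be chosen so that the law of the data is at total variation distance $o(1)$ from their law under an admissible null sequence.*

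The mechanism behind both lower bounds has a simple special case. Let the $\varepsilon_i$ have distribution function $F$ and a regular density. Start $\theta$ from the uniform law on $[0,\delta]$, and update it by

$$
\theta_{i+1}=\delta\,\frac{F(Y_i)-F(Y_i-\theta_i)}{F(Y_i)-F(Y_i-\delta)} .
$$

As in a GARCH model, the next volatility is a function of the current volatility and the current observation. The process satisfies (A2). Yet the $Y_i$ are exactly independent, and their law is $F$ convolved with the uniform law.

Steering the recursion from one mixing law to another changes the $j$th cumulant of the data by a multiple of $\delta^j$. This is at least of order $n^{-1/2}$ precisely when $j\le m$. No diagnostic for serial dependence can reveal that such a change-point is spurious.

## 3 Examples

### 3.1 Volatility processes

Condition (A2) holds for $\theta_i=B^H(i/n^\kappa)$, where $B^H$ is a fractional Brownian motion independent of the innovations. It also holds for a deterministic $H$-Hölder function of $i/n^\kappa$.

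By Burkholder's inequality, it holds with $H=1/2$ for the persistent exponential GARCH recursion

$$
\theta_{i+1}=(1-n^{-\kappa})\theta_i+n^{-\kappa/2}\chi_i,
$$

started at zero. Here the $\chi_i$ are any martingale differences with bounded moments. They may depend on the size and sign of the $i$th return.

### 3.2 Gamma, Gaussian and Student innovations

If $W$ is the absolute value of a Student variable, all derivatives of $\log f$ are bounded, so $f$ is regular.

If $W$ is gamma with shape $\nu$, then $f(y)\propto\exp(\nu y-e^y)$ up to translation, and

$$
S(y)\le C(1+e^{my})\exp\big((e^{u_0}-e^{-u_0})e^y\big).
$$

So $f$ is regular here too. This covers squared Gaussian returns ($\nu=1/2$) and the two gamma laws simulated in [11].

In the gamma case $f^{(j)}/f$ is a polynomial of degree $j$ in $W$. Hence $\mathcal N_m$ is spanned by the Laguerre polynomials $L_j^{(\nu-1)}(W)$, $1\le j\le m$. This has three consequences.

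First, the direction leading from Gaussian to Student returns is $(W^2-2W-1)/4$, where $W$ is the squared standardized return. This direction is hidden for all $H$ and $\kappa$ in our range.

Second, a change in the shape $\nu$ has direction $h=\log W-E\log W$. For unit scale, $E[L_j^{(\nu-1)}(W)\log W]=-1/j$ and $E[L_j^{(\nu-1)}(W)^2]=\nu(\nu+1)\cdots(\nu+j-1)/j!$. Therefore

$$
\|h^\perp\|_f^2=\sum_{j>m}\frac{(j-1)!}{j\,\nu(\nu+1)\cdots(\nu+j-1)}. \tag{5}
$$

Values are listed in Table 1.

Third, polynomials are dense in $L^2$ of the gamma law, so $\|h^\perp\|_f\to0$ as $m\to\infty$ for every $h$. A test valid for all $H\in(0,1/2]$ at once therefore cannot guarantee limiting power above $\alpha$ against any $n^{-1/2}$-change of a gamma law. Some lower bound on $H$ is indispensable.

## 4 Conclusion

For predictable Hölder volatility and regular innovations, the local cost of volatility clustering is exactly the loss of $m$ derivative scores. Outside their span, a projected Laplace or damped Hankel statistic detects changes at the root-$n$ rate, and ordinary permutations calibrate it. Formula (1) gives the best power that can be guaranteed.

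The results are asymptotic and concern a single interior change-point. Convergence may be slow for small $H$, and we have not studied finite samples. Multiple changes and observations equal to zero are not covered.

## References

1. M. Bibinger, M. Jirak and M. Vetter. Nonparametric change-point analysis of volatility. *Ann. Statist.* 45, 2017.
2. P. Billingsley. *Convergence of Probability Measures*. Wiley, 1968.
3. V. I. Bogachev. *Gaussian Measures*. American Mathematical Society, 1998.
4. S. Bonhomme, K. Jochmans and M. Weidner. A Neyman-orthogonalization approach to the incidental parameter problem. Preprint, 2024.
5. J. Gatheral, T. Jaisson and M. Rosenbaum. Volatility is rough. *Quant. Finance* 18, 2018.
6. Z. Hlávka, M. Hušková, C. Kirch and S. G. Meintanis. Monitoring changes in the error distribution of autoregressive models based on Fourier methods. *TEST* 21, 2012.
7. W. Hoeffding. A combinatorial central limit theorem. *Ann. Math. Statist.* 22, 1951.
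8. L. Horváth, P. Kokoszka and G. Teyssière. Empirical process of the squared residuals of an ARCH sequence. *Ann. Statist.* 29, 2001.
9. M. Hušková and S. G. Meintanis. Change point analysis based on empirical characteristic functions. *Metrika* 63, 2006.
10. J. Jin, L. Mackey and V. Syrgkanis. It's hard to be normal: the impact of noise on structure-agnostic estimation. arXiv:2507.02275, 2025.
11. Ž. Lukić and B. Milošević. Change-point analysis: a new perspective for unstable financial markets. arXiv preprint, September 2026.
12. T. Mikosch and C. Stărică. Nonstationarities in financial time series, the long-range dependence, and the IGARCH effects. *Rev. Econ. Stat.* 86, 2004.
13. N. Neumeyer and I. Van Keilegom. Change-point tests for the error distribution in non-parametric regression. *Scand. J. Statist.* 36, 2009.
14. L. Selk and N. Neumeyer. Testing for a change of the innovation distribution in nonparametric autoregression: the sequential empirical process approach. *Scand. J. Statist.* 40, 2013.
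15. O. Shayevitz and M. Feder. Optimal feedback communication via posterior matching. *IEEE Trans. Inform. Theory* 57, 2011.
16. V. Todorov and G. Tauchen. Limit theorems for the empirical distribution function of scaled increments of Itô semimartingales at high frequencies. *Ann. Appl. Probab.* 24, 2014.
17. A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.
18. R. P. Waterman and B. G. Lindsay. Projected score methods for approximating conditional scores. *Biometrika* 83, 1996.

## Appendix A

**Table 1.** The information (5) for a change in the gamma shape $\nu$. The first row gives $\|h\|_f^2$.

| Volatility class | $\beta$ | $m$ | $\nu=1/2$ | $\nu=1$ | $\nu=2$ |
|---|---|---|---|---|---|
| constant | – | 0 | 4.935 | 1.645 | 0.645 |
| $H=1/2,\ \kappa=1$ | 1/4 | 2 | 2.268 | 0.395 | 0.062 |
| $H=1/4,\ \kappa=1$ | 1/6 | 3 | 1.913 | 0.284 | 0.034 |
| $H=1/2,\ \kappa=1/2$ | 1/8 | 4 | 1.684 | 0.221 | 0.021 |
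| $H=1/10,\ \kappa=1$ | 1/12 | 6 | 1.398 | 0.154 | 0.011 |

## Appendix B

Constants $C$ do not depend on $n$ or $i$, and $n$ is taken large. We repeatedly use

$$
(r/n^\kappa)^H=\delta\,(r\delta^2)^H,\qquad m\beta\le\tfrac12<(m+1)\beta. \tag{6}
$$

### Auxiliary results

**Lemma 1.** *For both transforms, $\Phi$ has bounded derivatives of all orders. Moreover:*

*(a) the map $\nu\mapsto\int\Phi\,d\nu$ is injective on finite signed measures;*

*(b) $g_1,\dots,g_m$ are linearly independent for every law $P$;*

*(c) if $P$ is not a point mass, then $\Pi\Phi(\varepsilon)$ is not almost surely constant.*

*Proof.* In the Laplace case, $\Phi(y)(t)=K(y+\log t)$, where $K(z)=\exp(-e^z)$ has bounded derivatives. In the Hankel case, all derivatives of $J_0$ are bounded, so $|\Phi^{(j)}(y)(t)|\le C(1+t)^{j/2}$. This proves the first assertion.

We claim that

$$
\int\Phi\,d\nu=\sum_{j=1}^mc_jg_j\quad\Longrightarrow\quad \hat\nu(u)=\sum_{j=1}^mc_j(\mathrm iu)^j\hat P(u)\ \text{ for all }u\in\mathbb R, \tag{7}
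$$

where $\hat\nu$ and $\hat P$ are Fourier transforms. In the Laplace case, the premise reads

$$
\int K(z+y)\,\nu(dy)=\sum_jc_j\int K^{(j)}(z+y)\,P(dy),\qquad z\in\mathbb R .
$$

Differentiate in $z$, integrate against $e^{-\mathrm iuz}$, and divide by $\int K'(z)e^{-\mathrm iuz}dz=-\Gamma(1-\mathrm iu)\ne0$.

In the Hankel case, the inner product of $\Phi(y)$ with $\lambda e^{(a-\lambda)t}$, for $\lambda>a/2$, equals $\exp(-(1+1/\lambda)e^y)$. So the premise implies the Laplace premise for $t$ in an interval, and by analyticity for all $t>0$. This proves (7).

Taking all $c_j=0$ in (7) gives (a), and taking $\nu=0$ gives (b).

Finally, suppose that $\Pi\Phi(\varepsilon)$ is constant. Then $\Phi(y)-\Phi(y')\in\operatorname{span}(g_j)$ for all $y,y'$ in the support of $P$. By (a), the support has at most $m+1$ points. Thus $\hat P$ is almost periodic and $\limsup_{u\to\infty}|\hat P(u)|=1$. Apply (7) to the difference of the point masses at $y$ and $y'$. Since $\hat\nu$ is bounded, all $c_j$ vanish, and so $y=y'$. This proves (c). ∎

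The next lemma is the reason the projection works. The derivatives are averaged at the perturbed arguments, and still they absorb every term up to order $m$.

**Lemma 2.** *Let $G:\mathbb R\to\mathbb H$ satisfy $\sup\|G^{(m+1)}\|\le M$, and let $d_1,\dots,d_n\in\mathbb R$. Put*

$$
\bar G_j=\frac1n\sum_{l=1}^nG^{(j)}(d_l),\qquad \varrho_i=\Big(|d_i|^{m+1}+\frac1n\sum_{l=1}^n|d_l|^{m+1}\Big)^{1/(m+1)} .
$$

*There are real numbers $c_{ij}$ with $|c_{ij}|\le C\varrho_i^j$ such that*

$$
\Big\|G(d_i)-\bar G_0-\sum_{j=1}^mc_{ij}\bar G_j\Big\|\le CM\varrho_i^{m+1},
$$

*where $C$ depends only on $m$.*

*Proof.* Let $\bar d_r=n^{-1}\sum_ld_l^r/r!$. Then $\bar d_0=1$, and $n^{-1}\sum_l|d_l|^r\le\varrho_i^r$ for $r\le m+1$. Define the $c_{ij}$ recursively by

$$
\sum_{j=0}^rc_{ij}\bar d_{r-j}=d_i^r/r!,\qquad 0\le r\le m .
$$

Then $c_{i0}=1$, and $|c_{ij}|\le C\varrho_i^j$ by induction. Taylor's formula gives

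$$
\Big\|\bar G_j-\sum_{r=j}^m\bar d_{r-j}G^{(r)}(0)\Big\|\le M\varrho_i^{m+1-j}.
$$

Multiply by $c_{ij}$ and sum over $0\le j\le m$. The main terms add up to $\sum_{r\le m}d_i^rG^{(r)}(0)/r!$, which is within $M\varrho_i^{m+1}$ of $G(d_i)$. ∎

For $v=(v_1,\dots,v_n)\in\mathbb H^n$ and $w(s)=(s(1-s))^{(\gamma-1)/2}$, put

$$
\mathcal C_k(v)=\frac1{\sqrt n}\Big(\sum_{i=1}^kv_i-\frac kn\sum_{i=1}^nv_i\Big),\qquad |v|_\gamma=\max_{1\le k<n}w(k/n)\,\|\mathcal C_k(v)\| .
$$

This seminorm vanishes on constant sequences, and $\mathcal T_n=|(\hat\Pi\Phi(R_i))_i|_\gamma^2$. Let $\mathcal Z(v)\in C([0,1],\mathbb H)$ be the polygonal path with value $w(k/n)\mathcal C_k(v)$ at $k/n$ and value zero at both ends.

**Lemma 3.** *(a) For any random $v$, we have $E|v|_\gamma\le4\sqrt n\max_iE\|v_i\|$.*

*(b) Let $v$ be either a martingale difference sequence with $E\|v_i\|^2\le\varsigma^2$, or a uniform random permutation of fixed vectors with empirical variance at most $\varsigma^2$. Then, for $0<x\le1/2$,*

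$$
E\max_{k:\,\min(k,n-k)\le xn}w(k/n)^2\|\mathcal C_k(v)\|^2\le Cx^\gamma\varsigma^2 .
$$

*In particular, $E|v|_\gamma^2\le C\varsigma^2$.*

*(c) Let the $v_i$ be uniformly bounded. Suppose either that they are independent and centered, with covariances tending to $\Sigma$ in trace norm uniformly in $i$, or that they are a uniform random permutation of fixed vectors whose empirical covariance tends to $\Sigma$ in trace norm. Then $\mathcal Z(v)$ converges in law to $wB$, where $B$ is an $\mathbb H$-valued Brownian bridge with covariance $\Sigma$.*

*Proof.* The coefficient of $v_i$ in $\sqrt n\,w(k/n)\mathcal C_k(v)$ has absolute value at most $(n/i)^{1/2}+(n/(n+1-i))^{1/2}$. Summing over $i$ gives (a).

For (b), Doob's inequality gives $E\max_{k\le l}\|\mathcal C_k(v)\|^2\le C\varsigma^2l/n$ for $l\le n/2$. In the permutation case it is applied to the martingale $\mathcal C_k(v)/(n-k)$. The same bound holds for $k\ge n-l$. On $l/2<\min(k,n-k)\le l$ we have $w(k/n)^2\le C(l/n)^{\gamma-1}$. Summing over dyadic ranges gives (b).

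For (c), note that the bound in (b) also holds for $B$, by discretization. By (b), two parts are uniformly small in probability: the part near the endpoints, and the part orthogonal to sufficiently many leading eigenvectors of $\Sigma$. By [2, Theorem 4.2], it remains to treat the unweighted process in finite dimension. For independent vectors this is Donsker's theorem for bounded arrays. For permutations, tightness follows coordinatewise from [2, Theorem 24.1], and the finite-dimensional limits follow from [7]. ∎

### Proof of Theorems 1 and 2

Under $H_0$, condition (A3) lets us pass to subsequences along which $P_n$ converges weakly to a nondegenerate law $P$. We treat this case, with $h=0$ and $\eta=n^{-1/2}$, together with changes of size $\eta=n^{-c}$, $0<c\le1/2$. In all these cases $Q_n-P_n$ has total variation $O(\eta)$, and $Q_n$ has mean $O(\eta)$.

**Step (I): decomposition.** The variable

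$$
D_i=R_i-\varepsilon_i=\frac1b\sum_{l=1}^b(\theta_i-\theta_{i-l})-\frac1b\sum_{l=1}^b\varepsilon_{i-l}
$$

is $\mathcal F_{i-1}$-measurable. By (A2), (6) and the Marcinkiewicz–Zygmund inequality, every admissible sequence satisfies

$$
\Big\|D_i+\frac1b\sum_{l=1}^bE\varepsilon_{i-l}\Big\|_p\le C\delta\quad\text{for each }p. \tag{8}
$$

In the present cases, therefore, $\|D_i\|_p\le C(\delta+\eta)$.

Let $G(d)=\int\Phi(y+d)P_n(dy)$ and $\Delta(d)=\int\Phi(y+d)(Q_n-P_n)(dy)$. Then $\Delta$ and its derivatives are uniformly $O(\eta)$. By (A1),

$$
E[\Phi^{(j)}(R_i)\mid\mathcal F_{i-1}]=G^{(j)}(D_i)+\mathbf 1_{i>k_n}\Delta^{(j)}(D_i).
$$

Apply Lemma 2 with $d_i=D_i$. The last display and the orthogonality of martingale differences give $E\|\hat g_j-\bar G_j\|^2\le C\eta^2$. Put

$$
\xi_i=\Phi(\varepsilon_i)-E\Phi(\varepsilon_i),\qquad \zeta_i=\Phi(R_i)-E[\Phi(R_i)\mid\mathcal F_{i-1}]-\xi_i .
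$$

The $\xi_i$ are independent. The $\zeta_i$ are martingale differences with $\|\zeta_i\|\le C|D_i|$. We obtain

$$
\Phi(R_i)=\bar G_0+\sum_{j=1}^mc_{ij}\hat g_j+\mathbf 1_{i>k_n}\Delta(0)+\xi_i+\zeta_i+r_i . \tag{9}
$$

Here $r_i$ is the sum of three terms: the remainder in Lemma 2, $\sum_jc_{ij}(\bar G_j-\hat g_j)$, and $\mathbf 1_{i>k_n}(\Delta(D_i)-\Delta(0))$. We have $\|\varrho_i\|_p\le C(\delta+\eta)$. The Cauchy–Schwarz inequality and (6) then give, for some $c'>0$,

$$
E\|r_i\|\le C(\delta+\eta)^{m+1}+C\eta(\delta+\eta)\le C\eta\,n^{-c'} . \tag{10}
$$

Also $\hat g_j\to g_j$ in probability. By Lemma 1(b), $\hat\Pi\to\Pi$ in probability in operator norm. Finally, $\Delta(0)/\eta\to\int\Phi h\,dP$.

**Step (II): the limit process.** Let $\eta=n^{-1/2}$ and $v_i=\hat\Pi\Phi(R_i)$. The projection annihilates the second term of (9), and $\mathcal C_k$ annihilates the first. Lemma 3 and (10) give $|\zeta|_\gamma+|r|_\gamma\to0$ in probability.

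Let $\Sigma$ be the covariance of $\Phi(\varepsilon)$ under $P$. Applying Lemma 3(c) to $\xi$ yields

$$
\mathcal Z(v)\xrightarrow{d}w\,(\Pi B+A),\qquad A(s)=-(\min(s,\tau)-s\tau)\,\Pi\!\int\Phi h\,dP . \tag{11}
$$

For $h=0$, an expansion in eigenvectors of $\Pi\Sigma\Pi$ gives the limit in Theorem 1.

Since $\|\Phi(R_i)-\Phi(\varepsilon_i)\|\le C|D_i|$, Lemma 3 also gives $\mathcal T_n^0=O_P(1+n\delta^2)$. So the second rejection clause has vanishing probability.

**Step (III): the critical value.** We have $n^{-1}\sum_i\|v_i-\Pi\Phi(\varepsilon_i)\|\to0$ in probability. The empirical law of the $\varepsilon_i$ tends weakly to $P$ in probability, and $y\mapsto\Phi(y)\otimes\Phi(y)$ is bounded and continuous in trace norm. Hence the empirical covariance of the $v_i$ tends to $\Pi\Sigma\Pi$ in trace norm, in probability. By Lemma 3(c), the permutation law of $\mathcal T_n$ converges in probability to the null limit.

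By Lemma 1(c), $w\Pi B$ is a nonzero centered Gaussian element of a separable Banach space. The distribution function of its norm vanishes at zero. On $(0,\infty)$ it is positive, less than one and log-concave [3], hence continuous and strictly increasing. Thus $\hat c_n$ tends in probability to the $(1-\alpha)$-quantile $c_\alpha$ of the null limit. Theorem 1 follows.

**Step (IV): local power.** The shift $A(s)$ is the covariance of $\Pi B(s)$ with $-B^h(\tau)$, where $(B,B^h)$ is the bridge with the covariance of $(\Phi(\varepsilon),h(\varepsilon))$. So $wA$ lies in the Cameron–Martin space of $w\Pi B$. Put

$$
q(x)=\mathbb P\Big(\sup_s\|w(s)(\Pi B(s)+xA(s))\|^2\le c_\alpha\Big).
$$

The limiting power is $1-q(1)$, and $q(0)=1-\alpha$.

The function $q$ is real analytic by the Cameron–Martin formula, and nonincreasing on $[0,\infty)$ by Anderson's inequality [3]. If $A\ne0$, it tends to zero at infinity. It is then not constant on $[0,1]$, and so $q(1)<q(0)$.

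Integration by parts, justified by (3), gives

$$
g_j=(-1)^j\int\Phi f^{(j)}\,dy . \tag{12}
$$

By Lemma 1(a), $A=0$ if and only if $h\in\mathcal N_m$. This proves Theorem 2(a).

**Step (V): fixed alternatives.** By (8), $\|R_i-(\varepsilon_i-E\varepsilon_i)\|_2\le C\delta$ for all but $b=o(n)$ indices. Let $Q^0$ be $Q$ shifted to have mean zero. Then

$$
n^{-1/2}\mathcal C_{k_n}\big((\Phi(R_i))_i\big)\to\tau(1-\tau)\int\Phi\,d(P-Q^0)
$$

in probability. The limit is nonzero by Lemma 1(a). Hence $\mathcal T_n^0>n/\log n$ with probability tending to one, which proves Theorem 2(b).

**Step (VI): location.** Now let $\gamma=1$ and $c<1/2$, and put $e_i=\hat\Pi(\xi_i+\zeta_i+r_i)$. Let $\bar e$ be the mean of all the $e_i$. Let $\bar e_k$ be their mean over $\min(k,k_n)<i\le\max(k,k_n)$.

Set $t_k=k/k_n$ for $k\le k_n$, and $t_k=(n-k)/(n-k_n)$ otherwise. Then $1-t_k\ge|k-k_n|/n$, and (9) gives

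$$
\mathcal C_k(v)=t_k\,\mathcal C_{k_n}(v)+(1-t_k)\,\mathcal C_{k_n}(e)+n^{-1/2}(k-k_n)(\bar e_k-\bar e).
$$

By (10), $\bar e=o_P(\eta)$ and $\mathcal C_{k_n}(e)=o_P(\sqrt n\,\eta)$. Also $\|\mathcal C_{k_n}(v)\|=\sqrt n\,\eta\,(\|A(\tau)\|+o_P(1))$, with $A(\tau)\ne0$. Hence, with probability tending to one and uniformly in $k\neq k_n$,

$$
\|\mathcal C_{k_n}(v)\|-\|\mathcal C_k(v)\|\ge\frac{|k-k_n|}{\sqrt n}\Big(\eta\,\big(\|A(\tau)\|+o_P(1)\big)-\|\bar e_k\|\Big).
$$

Split the values of $|k-k_n|$ into dyadic ranges. Use Doob's inequality for $\xi+\zeta$, and (10) for $r$. This gives

$$
E\max_{|k-k_n|\ge M\eta^{-2}}\|\bar e_k\|\le C\eta\,(M^{-1/2}+n^{-c'}\log n).
$$

Taking $M$ large proves Theorem 2(c). ∎

### The least favorable volatility

Fix $\Lambda>0$ and put $\omega=\Lambda\delta$. For a function $F$ on $\mathbb R$ and a bounded function $\mu$ on $[0,1]$, write

$$
(F\star\mu)(y)=\int_0^1F(y-\omega z)\mu(z)\,dz .
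$$

**Lemma 4.** *Let $f$ be regular. For $1-b\le i\le n$, let $f_i=(1+\phi_i)f$ be probability densities with $\phi_i\in C^1(\mathbb R)$ and $\|\phi_i\|_\infty+\|\phi_i'\|_\infty\le1/2$. Let $\mu_i$ be probability densities on $[0,1]$ with $1/2\le\mu_i\le3/2$ and $\|\mu_{i+1}-\mu_i\|_\infty\le\delta^2$.*

*Then there is a model in which $\varepsilon_i\sim f_i$ is independent of $\mathcal F_{i-1}$, the process $\theta$ is predictable and satisfies (A2), and the $Y_i=\theta_i+\varepsilon_i$ are independent with densities $\tilde f_i=f_i\star\mu_i$.*

*Proof.* **Step (I): construction.** Take independent $\varepsilon_i\sim f_i$ and an independent variable $U_{1-b}$, uniform on $[0,1]$. Let $\mathcal F_i$ be generated by $U_{1-b}$ and $(\varepsilon_l)_{l\le i}$.

Let $M_i$ be the distribution function of $\mu_i$, and let $\ell_i(z,y)=f_i(y-\omega z)/\tilde f_i(y)$. Following [15], define

$$
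Z_i=M_i^{-1}(U_i),\qquad\theta_i=\omega Z_i,\qquad U_{i+1}=\int_0^{Z_i}\ell_i(z,Y_i)\mu_i(z)\,dz .
$$

Then $\theta$ is predictable.

Suppose that $U_i$ is uniform and independent of $(Y_l)_{l<i}$. Then $(Z_i,\varepsilon_i)$ is independent of $(Y_l)_{l<i}$, and hence so is $(Y_i,U_{i+1})$. The density of $Y_i$ is $\tilde f_i$. Given $Y_i$, the density of $Z_i$ is $\ell_i(\cdot,Y_i)\mu_i$. Thus $U_{i+1}$ is uniform and independent of $Y_i$. Induction proves the independence of the $Y_i$.

**Step (II): one increment.** Let

$$
S_i(y)=\sup_{|u|,|u'|\le\omega}\frac{|f_i'(y+u)|}{f_i(y+u')} .
$$

When $\omega\le u_0$, we have $f(y+u)\le(1+2\omega S(y))f(y+u')$ for $|u|,|u'|\le\omega$. It follows that $S_i\le C(1+S)$. By (3), $\|S_i(\varepsilon_i)\|_p\le C$ for each $p$ and all large $n$.

The points $Y_i-\omega z$, $z\in[0,1]$, fill an interval of length $\omega$ that contains $\varepsilon_i$. The value $\tilde f_i(Y_i)$ is an average of $f_i$ over this interval. Hence

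$$
\sup_{z}|\ell_i(z,Y_i)-1|\le\omega S_i(\varepsilon_i). \tag{13}
$$

Since $U_{i+1}-U_i=\int_0^{Z_i}(\ell_i(z,Y_i)-1)\mu_i(z)\,dz$, we obtain $\|U_{i+1}-U_i\|_p\le C\delta$.

The drift is of smaller order. Given $\mathcal F_{i-1}$, the density of $Y_i$ is $\ell_i(Z_i,\cdot)\tilde f_i$. Also $\int(\ell_i(z,y)-1)\tilde f_i(y)\,dy=0$. Therefore

$$
E[\ell_i(z,Y_i)-1\mid\mathcal F_{i-1}]=\int(\ell_i(z,y)-1)(\ell_i(Z_i,y)-1)\tilde f_i(y)\,dy .
$$

Unconditionally $Y_i\sim\tilde f_i$. So the Cauchy–Schwarz inequality and (13) bound the absolute value of this integral by $\omega^2ES_i^2(\varepsilon_i)$. Thus $|E[U_{i+1}-U_i\mid\mathcal F_{i-1}]|\le C\delta^2$.

**Step (III): the Hölder bound.** For $p\ge2$, Burkholder's inequality now gives $\|U_{i+r}-U_i\|_p\le C(\delta\sqrt r+\delta^2r)$. Since $\mu_i\ge1/2$,

$$
|Z_{i+r}-Z_i|\le2|U_{i+r}-U_i|+2r\delta^2 .
$$

Using also $0\le Z_i\le1$, $H\le1/2$ and (6), we conclude that

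$$
\|\theta_{i+r}-\theta_i\|_p\le C\delta\min\{1,(r\delta^2)^{1/2}\}\le C\delta\,(r\delta^2)^H=C(r/n^\kappa)^H .
$$

For each $p$, the finitely many remaining $n$ are covered because $\theta$ is bounded. ∎

The following notation is used in both remaining proofs. Let $\pi_0,\dots,\pi_m$ be the polynomials of degree at most $m$ with

$$
\int_0^1\frac{(-z)^l}{l!}\,\pi_j(z)\,dz=\mathbf 1_{l=j},\qquad 0\le j,l\le m .
$$

Let $s_i=\min\{1,(i-k_n)_+/b\}$. Take $u_0$ from (3) with $p=2$, and put

$$
\bar f(y)=\max_{1\le j\le m}\sup_{|u|\le u_0}|f^{(j)}(y+u)|,\qquad \underline f(y)=\inf_{|u|\le u_0}f(y+u).
$$

Then $\bar f^{\,2}/\underline f\le S^2f$, which is integrable.

### Proof of Theorem 3

**Step (I): imitating $h^\parallel$.** Write $h^\parallel f=\sum_{j=1}^mc_jf^{(j)}$, and put

$$
\rho_n=n^{-1/2}\sum_{j=1}^mc_j\,\omega^{-j}\pi_j .
$$

Then $\int_0^1\rho_n=0$. By (6), $\|\rho_n\|_\infty\le Cn^{-1/2}\omega^{-m}\le C\Lambda^{-m}$ for large $n$, with $C$ independent of $\Lambda$. Fix $\Lambda$ so that this bound is at most $1/2$.

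Taylor's formula gives

$$
\big|\sqrt n\,(f\star\rho_n)(y)-h^\parallel(y)f(y)\big|\le C\sup_{|u|\le\omega}|f^{(m)}(y+u)-f^{(m)}(y)| .
$$

The right side tends to zero pointwise and is at most $C\bar f(y)$. Let $\tilde f=f\star1$. Then $\tilde f\ge\underline f$, and $\tilde f\to f$ pointwise and in $L^1$. By dominated convergence,

$$
\sqrt n\,(f\star\rho_n)\,\tilde f^{-1/2}\to h^\parallel\sqrt f\quad\text{in }L^2(dy). \tag{14}
$$

Next, let $\mu_n\le3/2$ be probability densities on $[0,1]$, and let $\psi_n\to\psi$ in $L^2(f)$. Then

$$
((\psi_nf)\star\mu_n)\,\tilde f^{-1/2}\to\psi\sqrt f\quad\text{in }L^2(dy). \tag{15}
$$

Indeed, by the Cauchy–Schwarz inequality, the operators $\psi\mapsto((\psi f)\star\mu_n)\tilde f^{-1/2}$ have norm at most $3/2$. The convergence is immediate for a fixed continuous $\psi$ with compact support, and such functions are dense.

**Step (II): two models.** For the alternative, apply Lemma 4 with the given innovation densities and $\mu_i=1$. The observations are independent, and identically distributed on each side of $k_n$.

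For the null, choose $\psi_n\to(1-\tau)h^\perp$ as in (4), with $\eta=n^{-1/2}$. Apply Lemma 4 with $f_i=(1+n^{-1/2}\psi_n)f$ for all $i$, and with $\mu_i=1+s_i\rho_n$. Both sequences are admissible.

In each model the $Y_i$ are independent, with densities of the form $(1+n^{-1/2}a_{ni})\tilde f$. By (14) and (15), the integrals $\int a_{ni}^2\tilde f$ are uniformly bounded. Hence the presample and the indices $k_n<i\le k_n+b$ contribute only $O(b/n)$ to the squared Hellinger distance between the models. They may be ignored.

For the other indices, $a_{ni}$ depends only on the side of the change, and $a_{ni}\tilde f^{1/2}\to a_\infty\sqrt f$ in $L^2(dy)$. The limits $a_\infty$ are as follows.

| | $1\le i\le k_n$ | $i>k_n+b$ |
|---|---|---|
| alternative | $0$ | $h^\parallel+h^\perp$ |
| null | $(1-\tau)h^\perp$ | $h^\parallel+(1-\tau)h^\perp$ |

This convergence, together with $\tilde f\to f$ in $L^1$, makes the $a_{ni}^2$ uniformly integrable under $\tilde f$. Under independent sampling from $\tilde f$, the log-likelihood ratio of each model is therefore

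$$
n^{-1/2}\sum_ia_{ni}(Y_i)-\frac1{2n}\sum_i\int a_{ni}^2\tilde f+o_P(1).
$$

Apply the Lindeberg theorem and Le Cam's third lemma [17, Chapter 6]. Under the null model, the log-likelihood ratio of the alternative to the null converges in law to $N(-d^2/2,d^2)$, where

$$
d^2=\tau\|(1-\tau)h^\perp\|_f^2+(1-\tau)\|\tau h^\perp\|_f^2=\tau(1-\tau)\|h^\perp\|_f^2 .
$$

The Neyman–Pearson lemma bounds the upper limit of the power of any valid test by $\Psi(d-z_\alpha)=\pi^*$. This proves (a).

**Step (III): attainment.** If $h^\perp=0$, use the test that rejects with probability $\alpha$. Assume now that $h^\perp\ne0$. For $u\in\mathbb H$, put

$$
\chi_u(y)=\Big\langle u,\Phi(y)-\int\Phi f\Big\rangle .
$$

By Lemma 1(a), these functions form a dense linear subspace of $L_0^2(f)$. A dense linear subspace meets a closed subspace of finite codimension in a dense subset of the latter. So $h^\perp$ is a limit of functions $\chi_u$ orthogonal to $\mathcal N_m$. By (12), this orthogonality means that $\Pi u=u$.

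Fix such a $u$ and a number $x>0$. Let $v_i=\hat\Pi\Phi(R_i)$, and let $\hat\varsigma^2$ be the empirical variance of the $\langle u,v_i\rangle$. Reject when

$$
-\langle u,\mathcal C_{\lfloor\tau n\rfloor}(v)\rangle>z_\alpha\sqrt{\tau(1-\tau)}\,\hat\varsigma+x .
$$

Consider any admissible null subsequence along which $P_n$ converges, to any law. By Steps (II) and (III) of the proof of Theorem 1, $\hat\varsigma$ tends in probability to some $\varsigma\ge0$, and the left side tends in law to $N(0,\tau(1-\tau)\varsigma^2)$. So the test is valid.

Under the given alternative, (11) shows that, for every admissible volatility, the limiting power is

$$
\Psi\Big(\sqrt{\tau(1-\tau)}\,\frac{\langle\chi_u,h\rangle_f}{\|\chi_u\|_f}-z_\alpha-\frac{x}{\sqrt{\tau(1-\tau)}\,\|\chi_u\|_f}\Big).
$$

Letting $\chi_u\to h^\perp$ and $x\to0$ proves (b). ∎

### Proof of Theorem 4

**Step (I): the test.** We may assume that $M_n\le\log n$. Consider the first and the last $l=\lceil n/M_n\rceil$ residuals. For large $n$, these two blocks lie on opposite sides of $k_n$ and avoid $(k_n,k_n+b]$. By (8), on either block

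$$
R_i=(\varepsilon_i-E\varepsilon_i)+D_i',
$$

where $D_i'$ is predictable and $\|D_i'\|_p\le C\delta$.

Fix one block. Let $P^0$ be its centered innovation law, and let $\hat\mu$ be the empirical law of its $D_i'$. The block average of $E[R_i^r\mid\mathcal F_{i-1}]$ is the $r$th moment of $P^0*\hat\mu$. By martingale orthogonality, it differs from the $r$th empirical moment of the $R_i$ by $O_P(l^{-1/2})$.

Cumulants are polynomials in the moments and add under convolution. Moreover,

$$
|\operatorname{cum}_j(\hat\mu)|\le Cl^{-1}\sum|D_i'|^j=O_P(\delta^j).
$$

Hence the $j$th empirical cumulant of the block equals $\operatorname{cum}_j(P^0)+O_P(\delta^j+l^{-1/2})$. By (6), this error is $O_P(M_n^{1/2}\delta^j)$.

Reject when the two empirical cumulants differ by more than $M_n\delta^j/2$. Both error probabilities tend to zero, which proves (a).

**Step (II): the lower bound.** Take any regular $f$, and choose $c>0$ with $c\|\pi_j\|_\infty\le1/2$. Put $\tilde f_s=f\star(1+sc\pi_j)$ for $0\le s\le1$.

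Let the alternative have constant volatility and log-innovation densities $\tilde f_0$ before the change and $\tilde f_1$ after it. The mixing densities $1$ and $1+c\pi_j$ share their first $j-1$ moments, and their $j$th moments differ in absolute value by $c\,j!$. So the first $j-1$ cumulants of $\tilde f_0$ and $\tilde f_1$ agree, while the $j$th cumulants differ by $c\,j!\,\Lambda^j\delta^j$. Choose $\Lambda$ so that $c\,j!\,\Lambda^j=M$.

Lemma 4, with $f_i=f$ and $\mu_i=1+s_ic\pi_j$, gives an admissible null sequence. Its observations are independent with densities $\tilde f_{s_i}$. The two product laws differ in at most $b$ coordinates.

Since $\pi_j$ is orthogonal to all polynomials of degree less than $j$, Taylor's formula gives $|\tilde f_s-\tilde f_1|\le C\delta^j\bar f$. Also $\tilde f_1\ge\underline f$. The squared Hellinger distance between the product laws is therefore at most

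$$
Cb\,\delta^{2j}\int\bar f^{\,2}/\underline f=O(\delta^{2j-2}).
$$

This tends to zero because $j\ge2$, which proves (b). ∎
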